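\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[font=footnotesize]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Simpler Prophet Upper Bounds for Online Matching and Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online 2-bounded auction sells the nodes of a graph, one edge at a time, to arriving agents whose weights on the edges come from known independent distributions. Prophet matching is the case in which each agent wants one fixed edge. Soto and Verdugo proved five upper bounds on the fraction of the expected offline optimum that an online algorithm can guarantee for these problems on general graphs.

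We derive all five by short arguments, with no numerical optimization or continuous-time stopping problem, and we improve four of them. For adversarial order, we keep their $4/11$ example for auctions and obtain $18/43\approx 0.4186$ for matching from a graph with six edges. For random order, a charging argument gives $2/3$ for matching, and one family of instances gives $(17-8\ln 2)/20\approx 0.5727$ for auctions in both the prophet-secretary and IID models. The random-order and IID bounds are limits over graphs of growing size.
\end{abstract}

\section{Introduction}

A seller who serves customers as they come must decide whether to part with an item now or keep it for a better offer. The decision is harder when customers want pairs of items, since one sale can rule out two later ones. Even a seller who knows the demand statistics exactly will lose some value by not knowing the actual demand.

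Prophet inequalities measure this loss by comparing an online algorithm with a prophet who sees the whole input in advance. They were first proved for the choice of a single value~\cite{HK82,KS77}, and later for matchings and auctions~\cite{CCFPW22,EHKS18,EFGT20,GW19}. In the {\it 2-bounded auction problem}, the items are the nodes of a graph, each agent has random weights on the edges, and the agents who are served must receive disjoint edges. When each agent cares about a single edge, known in advance, the problem is called {\it prophet matching}.

Soto and Verdugo~\cite{SV24} proved upper bounds for these problems under adversarial order (the prophet model), random order (the prophet-secretary model), and identical distributions (the IID model). The purpose of this note is to give a simpler, self-contained proof of their two theorems. We do so by changing the hard instances, so that a simple inequality bounds all algorithms at once.

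\subsection{Our Results}

We begin with adversarial order. For prophet matching, Gravin and Wang~\cite{GW19} gave an upper bound of $4/9$, and Correa et al.~\cite{CCFPW22} lowered it to $3/7$. Soto and Verdugo~\cite[Theorem 1]{SV24} obtained $4/11$ for auctions and $0.418928$ for matching. For the latter, they expand the expected optimum of a nine-edge instance as a polynomial in two parameters and maximize it numerically. Our instance has six edges, and the corresponding calculation is the average of $10$, $9$ and $6$.

\begin{theorem}\label{thm:adv}
In the prophet model on general graphs, the competitiveness of every algorithm is at most
\begin{enumerate}[itemsep=0pt,label=\normalfont{(\alph*)}]
\item $4/11$ for 2-bounded auctions, and\label{adv-a}
\item $18/43<0.4187$ for matching.\label{adv-b}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:adv}. The example for part~\ref{adv-a} already takes only a few lines in~\cite{SV24}; we include it for completeness and claim no simplification of it. For part~\ref{adv-b}, we follow~\cite{CCFPW22,GW19,SV24} in ending with a rare heavy edge and tuning the earlier weights to make the algorithm indifferent. A 4-cycle followed by rare diagonals was also used by MacRury, Ma and Grammel~\cite{MMG23} against contention resolution schemes.

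We turn to random order and identical distributions. Here the earlier upper bounds include $\sqrt3-1$ for the single-choice prophet-secretary problem, by Correa, Saona and Ziliotto~\cite{CSZ21}, and $0.703$ for IID unit-demand agents, by Huang, Shu and Yan~\cite{HSY22}. Unit-demand instances cannot give a bound below $1-1/e\approx0.632$, because that ratio is achievable for them~\cite{EHKS18}. Soto and Verdugo~\cite[Theorem 2]{SV24} obtained $0.671355$ for prophet-secretary matching, $0.596774$ for prophet-secretary auctions, and $0.686641$ for IID auctions. They find the optimal policy for three continuous-time problems: two by optimizing a pair of thresholds, and the third by solving an integral equation after a Poisson limit. We replace these calculations with one charging argument and one sum over the arrivals.

\begin{theorem}\label{thm:ro}
On general graphs, the competitiveness of every algorithm is at most
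\begin{enumerate}[itemsep=0pt,label=\normalfont{(\alph*)}]
\item $2/3$ for matching in the prophet-secretary model,\label{ro-a}
\item $(17-8\ln2)/20<0.5728$ for 2-bounded auctions in the prophet-secretary model, and\label{ro-b}
\item $(17-8\ln2)/20$ for 2-bounded auctions in the IID model.\label{ro-c}
\end{enumerate}
\end{theorem}

Section~\ref{sec:rent} shows how to treat rare heavy weights as deterministic payments, and Section~\ref{sec:ro} proves Theorem~\ref{thm:ro}. The random-order instances of~\cite{SV24} have four nodes, whereas ours grow, so we claim no improvement for four-node graphs. Our IID instance shares with~\cite{HSY22} the idea of mixing flexible agents and rare heavy ones in a large market. Layers and rare high values are also combined by Huang~\cite{H26}, in bounds for posted prices. Table~\ref{tab:bounds} compares the constants.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
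\hline
Problem & Arrival model & Upper bound in~\cite{SV24} & Upper bound proved here\\
\hline
 & Prophet & $4/11$ & $4/11$ (same instance)\\
Auctions & Prophet-secretary & $0.596774$ & $\approx0.572741$\\
 & IID & $0.686641$ & $\approx0.572741$\\
\hline
Matching & Prophet & $0.418928$ & $18/43\approx0.418605$\\
 & Prophet-secretary & $0.671355$ & $2/3$\\
\hline
\end{tabular}
\caption{Upper bounds on general graphs, against the expected offline optimum.}
\label{tab:bounds}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{SV24}. An instance consists of a graph $G=(V,E)$ and finitely many agents. Each agent $a$ independently draws a weight function $w_a\colon E\to\RR_+$ from a known distribution; all distributions in this note have finite support. An {\it allocation} gives each agent at most one edge, with no node used twice. Its weight is the sum of the agents' weights on their edges, and $\OPT$ denotes the largest weight of an allocation. In the matching problem the agents are {\it single-minded}: each $w_a$ vanishes outside a fixed edge $e_a$.

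An online algorithm sees $a$ and $w_a$ when agent $a$ arrives, and must at once give her an edge or dismiss her. A node is {\it free} until it is allocated, and an edge is free while both its ends are. The order of arrival is chosen by an adversary in the \textbf{prophet model} and is uniformly random in the \textbf{prophet-secretary model}. In the \textbf{IID model}, all agents have the same distribution. An algorithm has {\it competitiveness} $\gamma$ if its expected weight is at least $\gamma\,\EE[\OPT]$ on all instances. Algorithms may be randomized and computationally unbounded.

\section{Adversarial Arrivals: Proof of Theorem~\ref{thm:adv}}\label{sec:adv}

Both instances use the graph of Figure~\ref{fig:graph}, in which every edge meets $uv$. In both, the last agent wants only $uv$, with weight $B/\varepsilon$ with probability $\varepsilon$ and weight zero otherwise. If $P$ is the expected optimum for the other agents, then $\EE[\OPT]\ge B+(1-\varepsilon)P$.

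We may assume that the algorithm allocates no edge of weight zero. If it waits for the last agent, its expected weight is at most $B$. We will check that the same holds conditionally on any earlier first allocation. Letting $\varepsilon\to0$ then bounds the competitiveness by $B/(B+P)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=17pt}]
\node (u) at (0,0) {$u$};
\node (v) at (3,0) {$v$};
\node (x) at (1.5,0.9) {$x$};
\node (y) at (1.5,-0.9) {$y$};
\node (z) at (4.8,0) {$z$};
\draw (u)--(x) (x)--(v) (v)--(y) (y)--(u) (v)--(z);
\draw[very thick] (u)--(v);
\end{tikzpicture}
\caption{The graph for Theorem~\ref{thm:adv}. The last agent wants the thick edge. Part~\ref{adv-a} does not use $z$.}
\label{fig:graph}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:adv}\ref{adv-a}, from~\cite{SV24}]
Let $B=4$. Two agents precede the last one. The first has weight $3$ on every edge of the cycle $uxvy$, and the second has weight $4$ on one uniformly random edge of this cycle. The prophet gives them opposite edges, so $P=7$. An algorithm that serves the first agent can serve the second with probability only $1/4$, and so expects at most $3+4/4=4$. One that starts with the second agent gets $4$. The bound is $4/(4+7)$.
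\end{proof}

For matching, let $B=6$. The following five single-minded agents arrive, from left to right, before the last one. Each has the stated weight with the stated probability, and weight zero otherwise.
\[
\begin{array}{l|ccccc}
\text{edge} & vz & ux & uy & vy & vx\\ \hline
\text{weight} & 2 & 4 & 3 & 6 & 6\\
\text{probability} & 1 & 1 & 1 & 1/3 & 1/2
\end{array}
\]

\begin{proof}[Proof of Theorem~\ref{thm:adv}\ref{adv-b}]
An algorithm that starts with $vz$ can add only one of $ux$ and $uy$, for at most $2+4=6$. If it starts with $ux$, it can add only $vy$, and expects at most $4+6/3=6$. If it starts with $uy$, it can add only $vx$, and expects at most $3+6/2=6$. If it starts with $vy$ or $vx$, it gets $6$ and can add nothing.

The prophet takes $\{ux,vy\}$ if $vy$ has positive weight. Otherwise it takes $\{uy,vx\}$ if $vx$ has positive weight, and $\{ux,vz\}$ if not. Each case has probability $1/3$, so $P=(10+9+6)/3=25/3$. The bound is $6/(6+25/3)=18/43$.
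\end{proof}

\section{The Rent Approach}\label{sec:rent}

A rare heavy weight on an edge is worth its mean to the algorithm only if the edge is still free, while the prophet collects this mean almost at no cost. The hard instances of~\cite{CSZ21,HSY22} and the rolling particle of~\cite{SV24} rest on this observation. We state it for many edges at once and in discrete time.

Given an instance, choose a {\it rent} $r_a(e)\ge0$ for each agent $a$ and edge $e$, and let $R=\sum_{a,e}r_a(e)$. When $a$ arrives, and before she is served, the algorithm is paid $r_a(e)$ for every free edge $e$. Collecting rent uses up no nodes. The {\it income} of the algorithm is the weight of its allocation plus all the rent it collects.

\begin{lemma}\label{lem:rent}
Fix an instance, an arrival model, and rents with $R>0$. If every algorithm has expected income at most $U$, then the competitiveness of every algorithm in that model is at most
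\[
\frac{U}{R+\EE[\OPT]}.
\]
In the IID model, we require $r_a$ to be the same for all agents. The bound holds for the matching problem if the agents are single-minded and each $r_a$ vanishes outside $e_a$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1/R$, define a new instance without rents. Independently of everything else, each agent $a$ becomes {\it heavy} on at most one edge, choosing $e$ with probability $\varepsilon r_a(e)$. Her weight function is then replaced by one equal to $1/\varepsilon$ on $e$ and zero elsewhere. Under the stated conditions, this keeps the agents IID or single-minded. The probability that some agent is heavy lies between $\varepsilon R(1-\varepsilon R)$ and $\varepsilon R$. Hence the new expected optimum is at least $(1-\varepsilon R)(R+\EE[\OPT])$.

Take an algorithm for the new instance, and run it also on the original weights, with the same order and random choices. The two runs differ with probability at most $\varepsilon R$. So the agents who are not heavy contribute, in expectation, at most the weight of the original run plus $\varepsilon RW$, where $W$ is the largest possible value of $\OPT$. Whether $a$ is heavy on $e$ is independent of whether $e$ is free when she arrives. The expected gain from this heavy weight is therefore at most $r_a(e)(q+\varepsilon R)$, where $q$ is the probability that $e$ is free at her arrival in the original run. Summing, the algorithm has expected weight at most $U+\varepsilon R(W+R)$. Now let $\varepsilon\to0$.
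\end{proof}

\section{Random Order and IID Arrivals: Proof of Theorem~\ref{thm:ro}}\label{sec:ro}

For matching, take the complete graph on $n=2k+1$ nodes and attach a pendant edge to each node. For each node $i$ of the complete graph, an agent $a_i$ has deterministic weight $k$ on the pendant edge at $i$. For each edge $ij$ of the complete graph, an agent $a_{ij}$ has weight zero and pays rent $1$ on $ij$. There are no other weights or rents. Thus $\OPT=nk$ and $R=\binom n2=nk$.

\begin{proof}[Proof of Theorem~\ref{thm:ro}\ref{ro-a}]
Let $X$ count the agents $a_{ij}$ who arrive before both $a_i$ and $a_j$, so that $\EE[X]=nk/3$. If any other agent $a_{ij}$ pays rent, charge it to whichever of $a_i$ and $a_j$ arrived most recently before her, say $a_i$. Then $a_i$ did not get her pendant edge, since node $i$ is still free. Moreover, the three agents came in the order $(a_i,a_{ij},a_j)$ or $(a_j,a_i,a_{ij})$. In both cases, $a_{ij}$ precedes $a_j$ when the arrival order is read cyclically starting from $a_i$.

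Let $Z_i$ be the number of $j\ne i$ for which $a_{ij}$ precedes $a_j$ in this cyclic reading. Agent $a_i$ either contributes weight $k$ and is charged nothing, or contributes no weight and is charged at most $Z_i$. So the income of any algorithm is at most
\[
X+\sum_{i=1}^n\max\{k,Z_i\}.
\]
The cyclic reading from $a_i$ puts the other agents in uniformly random order, and the $2k$ pairs $\{a_{ij},a_j\}$ are disjoint. Hence $Z_i$ is binomial with parameters $2k$ and $1/2$, and $\EE|Z_i-k|\le\sqrt{\operatorname{Var}Z_i}\le\sqrt k$. By Lemma~\ref{lem:rent}, the competitiveness is at most
\[
\frac{nk/3+n(k+\sqrt k)}{2nk}=\frac23+\frac1{2\sqrt k},
\]
and we let $k\to\infty$.
\end{proof}

For auctions, each agent will insist on one end of her edge and be flexible about the other. The prophet can keep the flexible ends away from the nodes on which other agents insist. An online algorithm does not yet know which nodes these are.

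Fix an integer $d\ge2$. Take the complete graph on the union $V$ of disjoint layers $V_1,\dots,V_d$, where $|V_i|=d^i$. Give each $x\in V_i$ the {\it mass} $\mu(x)=d^{-i-1}$, so that each layer has mass $1/d$ and $V$ has mass $1$. There are $m=|V|/d$ IID agents, and each draws a uniformly random {\it target} $x\in V$. If $x\in V_{i+1}$ with $i\ge1$, she has weight $\mu(y)=d\mu(x)$ on every edge $xy$ with $y\in V_i$. All her other weights are zero. On average, $|V_i|$ agents have a target in $V_{i+1}$, which lets the prophet fill almost all of $V_i$.

\begin{lemma}\label{lem:opt}
This instance has $\EE[\OPT]\ge(1-1/d)(1-3/\sqrt d)$.
\end{lemma}

\begin{proof}
Let $T_i$ be the set of targets in $V_i$. For each $i<d$, match as many nodes of $T_{i+1}$ as possible to nodes of $V_i\setminus T_i$, and give each edge to an agent with that target. Together these edges form an allocation. Let $N$ count the agents with a target in $V_{i+1}$, and let $C$ count the pairs of them with equal targets. Since $|T_{i+1}|\ge N-C$, the number of edges chosen between $V_i$ and $V_{i+1}$ is
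\[
\min\{|T_{i+1}|,\;d^i-|T_i|\}\ \ge\ d^i-|N-d^i|-C-|T_i|.
\]
The variable $N$ is binomial with mean $d^i$, so $\EE|N-d^i|\le d^{i/2}$. Also $\EE[C]=\binom m2d^{i+1}/|V|^2\le d^{i-1}$ and $\EE|T_i|\le d^{i-1}$. The expected number of these edges is thus at least $d^i(1-3/\sqrt d)$, and each has weight $d^{-i-1}$. Sum over $i=1,\dots,d-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ro}\ref{ro-b} and~\ref{ro-c}]
Shuffling IID agents does not change the distribution of the sequence of weight functions, so \ref{ro-b} follows from~\ref{ro-c}. To prove~\ref{ro-c}, let every agent pay rent $\frac4{3m}\mu(x)\mu(y)$ on every edge $xy$. No node has mass above $d^{-2}$, so $R=\frac23\bigl(1-\sum_x\mu(x)^2\bigr)\to\frac23$ as $d\to\infty$.

Fix an algorithm. Let $f_t$ be the mass of the free nodes after $t-1$ agents have been handled. Let $g_t$ be the weight and $h_t$ the rent obtained from the $t$-th agent, and write $\EE_t$ for expectation given the history before her arrival. Then
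\begin{equation}\label{eq:step}
h_t\le\frac{2f_t^2}{3m},\qquad
\EE_t[g_t]\le\sum_{x\text{ free}}\frac{d\mu(x)}{|V|}=\frac{f_t}m,\qquad
g_t\le f_t-f_{t+1}\le\frac2{d^2}.
\end{equation}
The first bound sums the rent over the free edges. The second holds because an agent yields weight only if her target is free. The third holds because the weight of an edge is at most the mass of its ends.

We now put a price $p(s)$ on a unit of mass when the free mass is $s$. Let $p(s)=0$ on $[0,\frac12]$ and $p(s)=1-\frac23\bigl(\frac1s-s\bigr)$ on $[\frac12,1]$. This function is nondecreasing, takes values in $[0,1]$, and is chosen so that
\[
(1-p(s))\,s+\tfrac23s^2\le\tfrac23\qquad\text{for all }s\in[0,1],
\]
with equality for $s\ge\frac12$. Split $g_t$ as $(1-p(f_t))g_t+p(f_t)g_t$ and apply~\eqref{eq:step} to get
\[
\EE_t[g_t+h_t]\le\frac2{3m}+\EE_t\bigl[p(f_t)(f_t-f_{t+1})\bigr].
\]
In every run, $\sum_tp(f_t)(f_t-f_{t+1})$ is an upper Riemann sum for $p$ on a subinterval of $[0,1]$, with mesh at most $2/d^2$. As $p$ is monotone with values in $[0,1]$, this sum exceeds the integral by at most the mesh. Adding over the $m$ arrivals, the expected income is at most
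\[
\frac23+\int_{1/2}^1p(s)\,\mathrm ds+\frac2{d^2}=\frac{17}{12}-\frac23\ln2+\frac2{d^2}.
\]
Apply Lemmas~\ref{lem:rent} and~\ref{lem:opt} and let $d\to\infty$. The competitiveness is at most
\[
\frac{\frac{17}{12}-\frac23\ln2}{\frac23+1}=\frac{17-8\ln2}{20}.\qedhere
\]
\end{proof}

\end{document}
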